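\documentclass[10pt,reqno]{amsart}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbs}{\mathbb S}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}

\title[Flocking formation via angular momentum]{Flocking formation on a sphere: a short proof via angular momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of two theorems of Choi, Kwon and Seo on a Cucker--Smale system of $N\ge3$ agents on $\bbs^2$ with quadratic attraction and logarithmic repulsion. The communication rate is Lipschitz, vanishes at antipodal pairs and is positive otherwise. When repulsion is present, the agents start at distinct points. Solutions are then global and their velocities align. Under pure attraction and an energy bound, the agents rendezvous. Under weak repulsion and an energy bound, their spread about the centroid axis tends to an explicit constant. Under strong repulsion, their centroid tends to zero. The proof writes parallel transport as a reflection and follows the angular momenta of the agents. It uses no holonomy, and its asymptotic part needs no separate analysis of great circles, antipodal pairs or clusters.
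\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

A basic problem in cooperative control is to bring a group of agents on a sphere into a desired pattern by pairwise interactions. Li and Spong \cite{LS} obtained rendezvous, formation and uniform deployment by combining attraction and repulsion with a damping of each velocity. Flocking models damp only relative velocities. In the flat space, the standard example is the system of Cucker and Smale \cite{CS},
\[
\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j=1}^N\psi_{ij}(v_j-v_i).
\]
On a manifold, $v_j$ must be transported to $x_i$ before it is compared with $v_i$. Models of this kind were introduced in \cite{CKS0,HKS}; for their long-time behavior, see also \cite{AHS,AS,FHP}.

Choi, Kwon and Seo \cite{CKS1} combined the two mechanisms in the following system for positions $x_i\in\bbs^2$ and velocities $v_i\perp x_i$, $1\le i\le N$:
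\begin{equation}\label{main}
\dot x_i=v_i,\qquad
\dot v_i=-\|v_i\|^2x_i+\frac1N\sum_{j=1}^N\psi_{ij}\big(R_{x_j\to x_i}v_j-v_i\big)+F_i .
\end{equation}
The control force is
\[
F_i=\frac1N\sum_{j\ne i}\sigma_{ij}\big(x_j-\langle x_i,x_j\rangle x_i\big),\qquad
\sigma_{ij}=\sigma_a-\frac{\sigma_r}{\|x_i-x_j\|^2},\qquad \sigma_a,\sigma_r\ge0,
\]
and terms containing $\sigma_r$ are always omitted when $\sigma_r=0$. The rotation operator is given by $R_{x\to x}=I$ and, for $x\ne\pm y$, by
\begin{equation}\label{rot}
R_{y\to x}=\langle x,y\rangle I-yx^T+xy^T+(1-\langle x,y\rangle)\,nn^T,
\qquad n=\frac{y\times x}{\|y\times x\|}.
\end{equation}
The communication rate is $\psi_{ij}=\psi(\|x_i-x_j\|)$, where
\begin{equation}\label{psi}
\psi\text{ is Lipschitz on }[0,2],\qquad \psi>0\text{ on }[0,2),\qquad \psi(2)=0 .
\end{equation}
At an antipodal pair the rotation is undefined, and any term carrying the factor $\psi_{ij}$ or $\|x_i+x_j\|$ is taken to be zero.

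The phase space $\M$ consists of the states $Z=\{(x_i,v_i)\}_{i=1}^N\in(T\bbs^2)^N$, with the $x_i$ required to be pairwise distinct when $\sigma_r>0$. These are the states at which \eqref{main} is defined, and a solution is a curve in $\M$.

\begin{definition}[\cite{CKS1}]
The centroid of $X=\{x_i\}_{i=1}^N$ is $\bar x=\frac1N\sum_ix_i$. When $\bar x\ne0$, the spread about the centroid axis is
\begin{equation}\label{rho}
\rho=\sum_{i=1}^N\Big\|x_i-\frac{\langle x_i,\bar x\rangle}{\|\bar x\|^2}\bar x\Big\|^2
=N-\sum_{i=1}^N\frac{\langle x_i,\bar x\rangle^2}{\|\bar x\|^2}.
\end{equation}
With all limits taken as $t\to\infty$, a solution has asymptotic
\begin{enumerate}
\item \emph{velocity alignment} if $\max_{i,j}\|x_i+x_j\|\,\|R_{x_j\to x_i}v_j-v_i\|\to0$;
\item \emph{rendezvous} if $\max_{i,j}\|x_i-x_j\|\to0$;
\item \emph{formation configuration} if $\rho$ has a positive limit;
\item \emph{uniform deployment} if $\bar x\to0$.
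\end{enumerate}
\end{definition}

\begin{definition}[\cite{CKS1}]
Let $U(s)=\sigma_as-\sigma_r\log s$. The configuration energy and the total energy are
\[
\E_C(X)=\frac1{2N^2}\sum_{i<j}U(\|x_i-x_j\|^2),\qquad
\E(Z)=\frac1{2N}\sum_{i=1}^N\|v_i\|^2+\E_C(X)-\min\E_C .
\]
We also put
\[
\E_C^1=\inf\big\{\E_C(X)-\min\E_C:\ \bar x=0,\ F_1=\dots=F_N=0\big\}.
\]
\end{definition}

The following statements contain Theorems 1 and 2 of \cite{CKS1}.

\begin{maintheorem}\label{thm1}
Assume \eqref{psi}. Every $Z(0)\in\M$ determines a unique solution $Z:[0,\infty)\to\M$ of \eqref{main}. In particular, no collision occurs if $\sigma_r>0$. This solution has asymptotic velocity alignment.
\end{maintheorem}

\begin{maintheorem}\label{thm2}
Assume \eqref{psi}, let $N\ge3$, and let $Z(t)$ solve \eqref{main} with $Z(0)\in\M$.
\begin{enumerate}
\item[(i)] If $\sigma_r=0<\sigma_a$ and $\E(Z(0))<2\sigma_a(N-1)/N^2$, there is an asymptotic rendezvous.
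\item[(ii)] If $0<\sigma_r<\frac{2N}{N-1}\sigma_a$ and $\E(Z(0))<\E_C^1$, there is an asymptotic formation configuration. More precisely,
\[
\liminf_{t\to\infty}\|\bar x(t)\|>0\qquad\text{and}\qquad
\lim_{t\to\infty}\rho(t)=\frac{(N-1)\sigma_r}{2\sigma_a}.
\]
\item[(iii)] If $\sigma_r>0$ and $\sigma_r\ge\frac{2N}{N-1}\sigma_a$, there is an asymptotic uniform deployment.
\end{enumerate}
\end{maintheorem}

\begin{remark}
In \cite{CKS1}, $\psi$ is a decreasing $C^1$ function with $\psi(2)=0$ and $\psi'(2)<0$, which implies \eqref{psi}. The threshold in (i) is twice the one in \cite{CKS1}. This sharp value is due to the same authors and appears in their revised version \cite[Proposition 2.1]{CKS2}. Our contribution is the proof.
\end{remark}

By the invariance principle, Theorem \ref{thm2} is a statement about motions without dissipation, and the difficulty is to show that the forces $F_i$ vanish along them. In \cite[Section 3]{CKS1}, this is done by differentiating \eqref{rot} along a two-cluster system, using the angle excess of a spherical triangle, and treating $N=3$, $N=4$ and $N\ge5$ separately, with subcases for great circles and antipodal pairs. The revised argument, as described in \cite[Sections 1--2]{CKS2}, uses triangular holonomy and the connectedness of the communication graph to exclude motion at configurations not contained in a great circle. An invariance argument then completes the classification. Holonomy also gives quantitative damping bounds in \cite{CKS2}, which we do not address.

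We replace this part by two computations with the angular momenta $L_i=x_i\times v_i$ along a motion without dissipation.
\begin{itemize}
\item Under pure attraction, $y_i=x_i\times\bar x$ solves $\ddot y_i=\sigma_ay_i$. Being bounded on $\R$, it is zero.
\item With repulsion, we use that the motion is rigid. Its angular velocity $\omega$ is orthogonal to $x_i+x_j$ for all $i\neq j$. For $N\ge3$ this makes every $L_i$ equal to $\omega$, and conservation of $\sum_iL_i$ gives $F_i=0$.
\end{itemize}

The other ingredients are known. The energy identity and the use of the invariance principle follow \cite{CKS0,CKS1}, and the identity in Lemma \ref{moment} goes back to \cite{LS}. The description of spherical parallel transport as a reflection is classical. That aligned velocities preserve distances is a case of the first variation formula; see, for example, \cite[(2.2)]{AS}. Rigid-body kinematics has been applied to the $N$-body problem on $\bbs^2$ in \cite{FPZ}. We prove everything we use, apart from basic facts on ordinary differential equations.

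Section \ref{sec2} treats the reflection formula, the energy and well-posedness. Section \ref{sec3} contains the asymptotic analysis. Section \ref{sec4} tests the hypotheses on explicit solutions, and Section \ref{sec5} concludes.

\medskip
\noindent{\bf Notation:}
\begin{itemize}
\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. Matrices carry the operator norm.
\item For $u\in\R^3\setminus\{0\}$, $H_u=I-2uu^T/\|u\|^2$ is the reflection in the plane $u^\perp$. We set $H_0=I$ and $H_{ij}=H_{x_i+x_j}$. These matrices are symmetric and orthogonal.
\item $L_i=x_i\times v_i$ and $\bar L=\frac1N\sum_iL_i$.
\end{itemize}

\section{The flocking operator as a reflection and well-posedness}\label{sec2}

In this section, we rewrite the flocking operator and construct the global solution. Condition \eqref{psi} is in force from now on. Part (b) of the first lemma takes the place of \cite[Lemma 3.5]{CKS0}.

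\begin{lemma}\label{reflection}
\textup{(a)} Let $x,y\in\bbs^2$, $x\ne-y$ and $v\perp y$. Then $R_{y\to x}v=H_{x+y}v$, and this vector is orthogonal to $x$.

\textup{(b)} The map $(x,y)\mapsto\psi(\|x-y\|)H_{x+y}$ is Lipschitz on $\bbs^2\times\bbs^2$.
\end{lemma}

\begin{proof}
(a) The reflection $H_{x+y}$ sends $x$ to $-y$ and $y$ to $-x$, so it maps $y^\perp$ onto $x^\perp$. If $x=y$, both operators fix $v$. Otherwise, let $c=\langle x,y\rangle$. The plane $y^\perp$ is spanned by $y\times x$ and $x-cy$. Both $H_{x+y}$ and \eqref{rot} fix the first vector and send the second to $cx-y$.

(b) Let $K$ be the Lipschitz constant of $\psi$. Write $u=x+y$ and $p=\psi(\|x-y\|)$, and let $u',p'$ correspond to a second pair. Then $0\le p\le K(2-\|x-y\|)\le K\|u\|$. For $u,u'\ne0$ we have
\[
\|u\|\,\|H_u-H_{u'}\|\le4\|u\|\,\Big\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le8\|u-u'\|,
\]
and the inequality between the outer terms is clear if $u=0$ or $u'=0$. Hence
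\[
\|pH_u-p'H_{u'}\|\le|p-p'|+p\,\|H_u-H_{u'}\|\le|p-p'|+8K\|u-u'\|.\qedhere
\]
\end{proof}

\begin{proposition}\label{energy}
Along every solution of \eqref{main},
\[
\dot\E=-\frac1{N^2}\sum_{i<j}\psi_{ij}\|H_{ij}v_j-v_i\|^2 .
\]
\end{proposition}

\begin{proof}
Since $\frac{d}{dt}\|x_i-x_j\|^2=-2\langle x_j,v_i\rangle-2\langle x_i,v_j\rangle$, we have $\dot\E_C=-\frac1N\sum_i\langle F_i,v_i\rangle$. Thus $\dot\E=N^{-2}\sum_{i,j}\psi_{ij}\langle H_{ij}v_j-v_i,v_i\rangle$ by Lemma \ref{reflection}(a). The diagonal terms vanish. As $H_{ij}=H_{ji}$ is symmetric and orthogonal, the terms $(i,j)$ and $(j,i)$ add up to $-\psi_{ij}\|H_{ij}v_j-v_i\|^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}: existence and uniqueness]
By Lemma \ref{reflection}, the right-hand side of \eqref{main} is locally Lipschitz on $\M$ and satisfies $\langle x_i,\dot x_i\rangle=0$ and $\langle\dot x_i,v_i\rangle+\langle x_i,\dot v_i\rangle=0$. It is therefore a tangent vector field on the manifold $\M$, and there is a unique maximal solution. The function $U$ is bounded below on $(0,4]$, and $U(s)\to\infty$ as $s\to0$ if $\sigma_r>0$. Hence $\{\E\le\E(Z(0))\}$ is a compact subset of $\M$. By Proposition \ref{energy} the solution stays in this set, so it exists for all $t\ge0$.
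\end{proof}

\section{Invariance principle, angular momentum and asymptotic behavior}\label{sec3}

Fix a solution $Z(t)$, and let $\Omega$ be the set of its limit points as $t\to\infty$. The vector field is locally Lipschitz and $Z(t)$ stays in a compact subset of $\M$. The lemma underlying LaSalle's principle \cite[Lemma 4.1]{Kh} therefore gives the following facts.
\begin{itemize}
\item $\Omega$ is a nonempty compact subset of $\M$, and $\operatorname{dist}(Z(t),\Omega)\to0$.
\item Through each point of $\Omega$ passes a solution that is defined on all of $\R$ and lies in $\Omega$.
\end{itemize}
By the first fact, a function that is continuous near $\Omega$ and constant on $\Omega$ converges to that constant along $Z(t)$. Proposition \ref{energy} shows that $\E(Z(t))$ decreases to a limit, so
\begin{equation}\label{level}
\E\text{ is constant on }\Omega\text{, with value at most }\E(Z(0)).
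\end{equation}
Applying the same proposition to solutions in $\Omega$, and using $\psi>0$ on $[0,2)$, we find that on $\Omega$
\begin{equation}\label{aligned}
v_i=H_{ij}v_j\qquad\text{whenever }x_i+x_j\ne0 .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm1}: velocity alignment]
The function $\|x_i+x_j\|\,\|H_{ij}v_j-v_i\|$ is continuous on $\M$, because $u\mapsto\|u\|H_u$ is continuous. It vanishes on $\Omega$ by \eqref{aligned}, so it tends to zero along $Z(t)$.
\end{proof}

The next lemma turns \eqref{aligned} into identities valid for all pairs, antipodal or not.

\begin{lemma}\label{identities}
Every solution in $\Omega$ satisfies, for all $i$ and $j$,
\begin{gather}
\frac{d}{dt}\langle x_i,x_j\rangle=0,\label{rigid}\\
(x_i+x_j)\times(v_i-v_j)=0,\label{cross}\\
\dot L_i=x_i\times F_i,\qquad \frac{d}{dt}\bar L=0.\label{torque}
\end{gather}
\end{lemma}

\begin{proof}
Let $u=x_i+x_j$. If $u\ne0$, then $v_i$ and $v_j$ are mirror images in $u^\perp$, so
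\[
\langle u,v_i+v_j\rangle=0\qquad\text{and}\qquad u\times(v_i-v_j)=0.
\]
Both equations are trivial if $u=0$. They are \eqref{rigid} and \eqref{cross}. By \eqref{aligned} and $\psi(2)=0$, the flocking term in \eqref{main} vanishes, so $\dot L_i=x_i\times F_i=\frac1N\sum_{j\ne i}\sigma_{ij}\,x_i\times x_j$. The sum over $i$ is zero by antisymmetry.
\end{proof}

We now come to the two computations announced in the introduction.

\begin{proposition}\label{attractive}
If $\sigma_r=0<\sigma_a$, then $x_i\times\bar x=0$ on $\Omega$ for every $i$.
\end{proposition}

\begin{proof}
Take a solution in $\Omega$ and put $y_i=x_i\times\bar x$. When expanded, \eqref{cross} reads
\[
\frac{d}{dt}(x_i\times x_j)=L_i-L_j .
\]
Averaging over $j$ gives $\dot y_i=L_i-\bar L$. Hence, by \eqref{torque},
\[
\ddot y_i=x_i\times F_i=\sigma_ay_i .
\]
Since $\sigma_a>0$, the only solution of this equation that is bounded on $\R$ is zero.
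\end{proof}

\begin{proposition}\label{repulsive}
If $\sigma_r>0$ and $N\ge3$, then $F_i=0$ on $\Omega$ for every $i$.
\end{proposition}

\begin{proof}
Take a solution in $\Omega$. By \eqref{rigid} it moves as a rigid body, so it has an angular velocity $\omega(t)\in\R^3$:
\begin{equation}\label{omega}
v_i=\omega\times x_i\qquad\text{for all }i.
\end{equation}
We recall the reason. Among three distinct unit vectors, two are linearly independent. Orthonormalize two such positions and adjoin the cross product, to obtain the columns of an orthogonal matrix $Q(t)$ of class $C^1$. The first two coordinates of the unit vector $Q^Tx_i$ are constant by \eqref{rigid}. The third is continuous with constant square, so it is constant too. Thus $v_i=\dot QQ^Tx_i$ with $\dot QQ^T$ skew-symmetric, which is \eqref{omega}.

Insert \eqref{omega} into \eqref{cross}. Since $x_i+x_j\perp x_i-x_j$,
\[
0=(x_i+x_j)\times\big(\omega\times(x_i-x_j)\big)=-\langle\omega,x_i+x_j\rangle\,(x_i-x_j).
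\]
The positions are distinct, so the numbers $h_i=\langle\omega,x_i\rangle$ satisfy $h_i=-h_j$ for all $i\ne j$. Three different indices give $h_i=-h_j=h_k=-h_i$, and so every $h_i$ is zero. Therefore $L_i=x_i\times(\omega\times x_i)=\omega$ for all $i$. In particular $L_i=\bar L$, and \eqref{torque} yields $x_i\times F_i=0$. As $F_i\perp x_i$, we conclude that $F_i=0$.
\end{proof}

It remains to see what force balance says about the centroid. The following is the identity of \cite{LS} that is used in \cite[Lemma 3.8]{CKS1}.

\begin{lemma}\label{moment}
If $F_1=\dots=F_N=0$ and $\bar x\ne0$, then $2\sigma_a\rho=(N-1)\sigma_r$.
\end{lemma}

\begin{proof}
The attractive part of $F_i$ is $\sigma_a(\bar x-\langle x_i,\bar x\rangle x_i)$. Since $\|x_i-x_j\|^2=2(1-\langle x_i,x_j\rangle)$, the two repulsive forces within a pair $\{i,j\}$ add up to $-\frac{\sigma_r}{2N}(x_i+x_j)$. Hence
\[
0=\sum_{i=1}^NF_i=\sigma_a\sum_{i=1}^N\big(\bar x-\langle x_i,\bar x\rangle x_i\big)-\frac{(N-1)\sigma_r}{2}\,\bar x .
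\]
Take the inner product with $\bar x/\|\bar x\|^2$ and use \eqref{rho}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
(i) Here $\E_C=\frac{\sigma_a}2(1-\|\bar x\|^2)$ and $\min\E_C=0$. Suppose that the positions are not all equal at some point of $\Omega$. By Proposition \ref{attractive}, either $\bar x=0$, or each $x_i$ equals $\pm\bar x/\|\bar x\|$ and both signs occur. Either way $\|\bar x\|\le1-2/N$. This gives $\E\ge2\sigma_a(N-1)/N^2$, contrary to \eqref{level}. Thus $\max_{i,j}\|x_i-x_j\|$ vanishes on $\Omega$ and tends to zero along $Z(t)$.

(ii) By Proposition \ref{repulsive}, a point of $\Omega$ with $\bar x=0$ would have $\E\ge\E_C^1$, contrary to \eqref{level}. So $\|\bar x\|$ has a positive minimum on $\Omega$. It follows that $\liminf\|\bar x(t)\|>0$ and that $\rho$ is continuous near $\Omega$. By Lemma \ref{moment}, $\rho$ equals $(N-1)\sigma_r/(2\sigma_a)$ on $\Omega$, so $\rho(t)$ tends to this value.

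(iii) Suppose that $\bar x\ne0$ at some point of $\Omega$. Proposition \ref{repulsive} and Lemma \ref{moment} give $2\sigma_a\rho=(N-1)\sigma_r$. Under the hypothesis of (iii), this forces $\sigma_a>0$ and $\rho\ge N$. But $\rho<N$ by \eqref{rho}, because $\sum_i\langle x_i,\bar x\rangle=N\|\bar x\|^2\ne0$. Thus $\bar x=0$ on $\Omega$, and $\bar x(t)\to0$.
\end{proof}

\begin{remark}
The proof of Proposition \ref{repulsive} shows that $\omega=\bar L$ is constant and orthogonal to every $x_i$. For $\sigma_r>0$ and $N\ge3$, each solution in $\Omega$ is therefore an equilibrium or a uniform rotation along a fixed great circle. This is the alternative found in \cite[Proposition 3.7]{CKS1} and \cite[Theorem 1(ii)]{CKS2}.
\end{remark}

\section{Explicit solutions}\label{sec4}

In this section, we illustrate the hypotheses of Theorem \ref{thm2}. The examples play no part in the proofs.

\begin{example}
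Let $\sigma_r=0<\sigma_a$. Place $N-1$ agents at rest at one pole and one agent at rest at the other. This equilibrium has energy $2\sigma_a(N-1)/N^2$ and no rendezvous. So the threshold in (i) is sharp, as noted in \cite{CKS2}.
\end{example}

\begin{example}
A regular $N$-gon at rest on the equator is an equilibrium by symmetry. Its centroid is zero, so (ii) fails if the energy condition is dropped.
\end{example}

\begin{example}
For $N=2$, the relation $h_1=-h_2$ in the proof of Proposition \ref{repulsive} has nonzero solutions. They correspond to the parallel circles of \cite[Corollary 3.4]{CKS1}. Let $\sigma_a=0<\sigma_r$, choose $r,z>0$ with $r^2+z^2=1$, and set
\[
x_1=(r\cos\nu t,\,r\sin\nu t,\,z),\qquad x_2=(r\cos\nu t,\,r\sin\nu t,\,-z),\qquad \nu^2=\frac{\sigma_r}{4z^2}.
\]
Then $v_1=v_2\perp x_1+x_2$, so the flocking term vanishes. With $e=(0,0,1)$ we have $\dot v_1+\|v_1\|^2x_1=\nu^2z(e-zx_1)=F_1$, and the second equation follows by symmetry. This solution has $\|\bar x\|=r$ for all time, so (iii) fails for $N=2$.
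\end{example}

\section{Conclusion}\label{sec5}

We have reproved the well-posedness, the velocity alignment and the three asymptotic regimes of \cite{CKS1} under condition \eqref{psi}, with the sharp rendezvous threshold of \cite{CKS2}. Once transport is written as a reflection, a motion without dissipation satisfies the identities of Lemma \ref{identities} for every pair of agents. Force balance then follows from a linear equation under pure attraction, and from the equality of the angular momenta when $\sigma_r>0$ and $N\ge3$. The boosted system, which \cite{CKS1} studies numerically, is not covered by these theorems.

\end{document}
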